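\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\pf}[1]{\vspace{10pt}\noindent\textbf{#1: }}
\newcommand{\qedbox}{\hfill$\Box$}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf ESTIMATION AND INFERENCE FOR THE NEWS IMPACT}
\vspace{2pt}
\centerline{\large\bf CURVE UNDER UNSPECIFIED VOLATILITY MEMORY}
\vspace{20pt}

\begin{quotation}
\noindent\textbf{Abstract}:
The News Impact Curve measures how a return changes the next conditional variance when earlier information is held fixed. Its existing estimators need a model for the effect of that earlier information, while the regression on one lag estimates a different function. We consider $\sigma_{t+1}^2=g(X_t)+H_t$, where $H_t$ is any predetermined process satisfying a growth bound. It may depend on infinitely many lags and on hidden shocks, with no smoothness, contraction or mixing condition. Suppose that the unknown innovation density is smooth and has a power tail, along which $g$ grows at least linearly. We prove that a curve $g$ of smoothness $s$ can then be estimated at the one-dimensional rate $n^{-s/(2s+1)}$, which cannot be improved even when $H_t$ is a known constant. The estimator subtracts from the one-lag smoother a correction that converges at a nearly parametric rate. This yields confidence intervals and a test for leverage that allows skewed innovations. The tail condition cannot be dropped: with Gaussian innovations no estimator converges uniformly faster than $(\log n)^{-4}$, even if $g(x)=\alpha x^2$.\par

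\vspace{9pt}
\noindent{\it\textbf{Key words and phrases:}}
News Impact Curve, latent volatility, heavy tails, minimax rates, testing for symmetry.
\end{quotation}

\section{Introduction}

Engle and Ng \cite{EngNg93} proposed to compare volatility models through the \emph{News Impact Curve} (NIC), the effect of the latest return on the conditional variance with the earlier past held fixed. For a Markov process of order one, this is a univariate regression function, and local linear smoothing estimates it at the rate $n^{-2/5}$ \cite{HarTsy97,FanYao98}. Financial volatility has a much longer memory, and the literature has dealt with it in two ways.

The first is to estimate the whole recursion. The nonparametric $GARCH$ model of \cite{BulMcN02} was analyzed in \cite{MeiKre16} and, for general orders, by Deng, Shen and Chan \cite{DenAlt26}. With $p$ lagged returns, $q$ lagged variances and a contraction condition, they obtain the rate $n^{-s/(2s+p+q)}$ up to logarithms. The second is to restrict the memory. Linton and Mammen \cite{LinMam05} and Wang et al.\ \cite{WanAlt12} reach the univariate rate when every lag acts through the same curve with parametric weights. Methods for one component of an additive regression \cite{FanAlt98} also reach it, provided that the remainder is a smooth function of finitely many observed variables.

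Giordano and Parrella \cite{GioPar16} set a more ambitious goal: a NIC estimated from one lag, at the rate $n^{-2/5}$, with confidence intervals and a symmetry test, and without reconstructing the latent volatility. They use the regression of $X_{t+1}^2$ on $X_t$. However, a large return both raises future volatility and reveals that volatility was already high. The regression adds these two effects, and only the first belongs to the curve of Engle and Ng. The second is familiar from stochastic volatility models \cite{TakAlt13}. Separating them is an instance of the problem of state dependence versus heterogeneity \cite{Hec81}.

In this paper we show that the goal of \cite{GioPar16} can be reached for the curve of Engle and Ng itself, with no model for the memory, when the innovations are heavy tailed. We also show that it cannot be reached when they are Gaussian. We keep one structural restriction, that the latest return enters the variance additively, so that the shape of the NIC does not depend on the information held fixed. Our class is so large that the volatility itself need not be recoverable from the returns.

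The method has two steps. On the days that follow an extreme return, the one-lag regression equals the NIC plus a polynomial, up to a negligible error. The polynomial is then determined on ordinary days, because multiplying a density by a polynomial changes its tail index, whereas mixing it over scales does not. The main technical result, Proposition \ref{sep}, is a quantitative form of this fact for signed mixtures of very large total variation.

Several ingredients have precedents. Identification from extreme observations goes back to \cite{Cha86} and typically gives slow rates \cite{KhaTam10}; a recent use against hidden confounding is \cite{BodTha26}. We eliminate the innovation density by the cross-relation used in blind deconvolution \cite{XuAlt95}. The closest contrast between Gaussian and non-Gaussian noise that we know is in \cite{MacAlt18,JinAlt25}. Those papers treat a scalar coefficient with observed confounders, and their rates depend on the accuracy of preliminary nuisance estimates. Here the target is a function and no consistent estimate of the latent state is available.

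Section \ref{MOD} introduces the model. Section \ref{EST} constructs the estimator and gives its rate. Confidence intervals and the symmetry test are in sections \ref{Conf} and \ref{Test}, and the Gaussian lower bound is in section \ref{Gauss}. Section \ref{final} concludes. The formal assumptions and all proofs are in the Appendix.

\section{A nonparametric setup with unspecified memory}\label{MOD}

Let $(\G_t)_{t\ge0}$ be a filtration, which may contain unobserved variables. The innovation $\varepsilon_t$ is $\G_t$-measurable and independent of $\G_{t-1}$. It has an unknown density $f$ with mean zero and variance one. We observe $X_1,\dots,X_{n+1}$ from
\begin{equation}\label{model}
X_t=\sigma_t\varepsilon_t,\qquad \sigma_{t+1}^2=g(X_t)+H_t,\qquad g(0)=0,
\end{equation}
where $\sigma_t$ and $H_t$ are $\G_{t-1}$-measurable. Thus $H_t$ collects everything that is determined before the news $\varepsilon_t$ arrives, and $g$ is the NIC. Exogenous shocks may be placed in $\G_0$.

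Only the size of $H_t$ is restricted. Fix a nonincreasing summable sequence with $w_1=1$ and $w_j\ge10^{1-j}$, for instance $w_j=1/\{j\log^2(ej)\}$, and put
\[
U_t=1+\sum_{j=1}^{t-1}w_jX_{t-j}^2,\qquad
\Xi_t=\max\Big\{1,\frac{\sigma_t^2+|H_t|}{U_t}\Big\}.
\]
Assumptions (b) in the Appendix say that $\sigma_t$ is bounded away from zero, that the moments of $\Xi_t$ grow no faster than lognormal ones, and that $g$ grows at most quadratically and, on the right, at least linearly. Note that $U_t$ is only an upper envelope and need not approximate $\sigma_t^2$. We write $\mathcal P(f,L)$ for the class of all models satisfying (b) with the constant $L$. Assumptions (a) say that $f$ is smooth and positive, has a finite fourth moment, and satisfies
\begin{equation}\label{tail}
P(\varepsilon_t>x)=x^{-\nu+o(1)}\quad(x\to\infty)\qquad\mbox{for some }\nu<\infty .
\end{equation}
The left tail can be used instead, by changing the sign of the returns.

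The setup covers $GARCH(p,q)$ and its asymmetric versions with an additive first lag, $ARCH(\infty)$ with geometric or hyperbolic weights, and the specifications of \cite{LinMam05,WanAlt12}, subject to the conditions on $g$. To any of them one may add arbitrary interactions among the earlier lags within the envelope, a bounded intercept that changes every day, or a lognormal stochastic volatility component with any serial dependence.

Fix a threshold $M$ and call day $t$ \emph{calm} if $A_t=\ind(U_t\le M)$ equals one. Let $\Omega_n=\{\sum_{t=1}^nA_t\ge n/2\}$, an observable event. Throughout, $Z_n=O_p(b_n)$ over a class $\mathcal P$ means
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P(|Z_n|>Cb_n,\ \Omega_n)=0 .
\]

\subsection{The News Impact Curve and the one-lag regression}

Let $f_t(x)=\sigma_t^{-1}f(x/\sigma_t)$. For indicators $W_t$ determined by $X_1,\dots,X_{t-1}$, define the random functions
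\[
p_W=\frac1n\sum_{t=1}^nW_tf_t,\qquad a_W=\frac1n\sum_{t=1}^nW_tH_tf_t,\qquad q_W=gp_W+a_W .
\]
A regression of $X_{t+1}^2$ on $X_t$, over the days with $W_t=1$, estimates
\begin{equation}\label{decomp}
m_W=\frac{q_W}{p_W}=g+c_W,\qquad c_W=\frac{a_W}{p_W}.
\end{equation}
With $W_t\equiv1$ this is the sample analogue of the volatility function of \cite{GioPar16}. The \emph{confounding term} $c_W$ can dominate $g$. In a Gaussian $GARCH(1,1)$ with $\alpha_1=0.09$ and $\beta=0.9$ we have $g(x)=0.09x^2$. By the autocorrelation formula of \cite{Bol88}, the least squares slope of $X_{t+1}^2$ on $X_t^2$ is about $0.35$.

\section{Nonparametric estimation of the News Impact Curve}\label{EST}

Choose a small $\gamma>0$ and set
\[
r=n^\gamma,\qquad k=\lceil1/\gamma\rceil,\qquad d=(\log n)^{3/4}.
\]
Call day $t$ \emph{turbulent} if $B_t=A_{t-1}\ind(r^6\le X_{t-1}\le r^7)$ equals one, with $B_1=0$. By (\ref{decomp}), the function
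\[
D=(m_A-m_B)p_A=a_A-c_Bp_A
\]
does not involve $g$, and we estimate it first. Let $\Psi$ be an even $C^\infty$ function, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k$. Write $\Psi_b(x)=b^{-1}\Psi(x/b)$. For $W\in\{A,B\}$ put
\[
\widehat p_W(x)=\frac1n\sum_{t=1}^nW_t\Psi_{1/r^2}(x-X_t),\qquad
\widehat q_W(x)=\frac1n\sum_{t=1}^nW_tX_{t+1}^2\Psi_{1/r^2}(x-X_t),
\]
and, on $[-r^2,r^2]$,
\[
\widehat D=\Psi_{1/r}*\big(\widehat q_A-\widehat p_A\,\widehat q_B/\widehat p_B\big).
\]
The second smoothing makes this accurate even if $g$ is rough. Any estimator that is undefined because of a vanishing denominator is set to zero.

It remains to find $c_B$. On turbulent days $\sigma_t$ is much larger than $r^2$. Hence, on $[-r^2,r^2]$, the function $c_B-c_B(0)$ is extremely close to its Taylor polynomial $P_0$ of degree $k$. This polynomial need not be small, since $H_t$ is also large on those days. For a finite signed measure $\mu$, with total variation $\|\mu\|$, define the scale mixture
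\[
(\mu\circledast u)(x)=\int e^{-v}u(xe^{-v})\,\mu(dv).
\]
These operations commute, since $\mu\circledast(\pi\circledast u)=(\mu*\pi)\circledast u$. Now $p_A$ is a scale mixture of $f$, and $D+P_0p_A$ is very nearly one. This suggests the criterion
\begin{equation}\label{crit}
\mathcal C(P,\pi,\mu)=\int_0^r\big|\pi\circledast(\widehat D+P\widehat p_A)-\mu\circledast\widehat p_A\big|\,dx ,
\end{equation}
in which $f$ does not appear. A triple $(P,\pi,\mu)$ is \emph{admissible} if
\begin{itemize}
\item $P$ is a polynomial of degree at most $k$, with $P(0)=0$ and $\sup_{[0,r^2]}|P|\le r^{15}$;
\item $\pi$ is a probability measure and $\mu$ is a signed measure, both on $[-d,d]$, with $\|\mu\|\le r^{15}$.
\end{itemize}
Let $(\widehat P,\widehat\pi,\widehat\mu)$ be an admissible triple within $1/n$ of the infimum of (\ref{crit}). It can be chosen measurably from a countable family with rational coefficients, atoms and weights. Define
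\[
\widehat c(x)=\frac{\widehat D(x)}{\widehat p_A(x)}-\frac{\widehat D(0)}{\widehat p_A(0)}+\widehat P(x).
\]
From now on $I$ is a compact interval with zero in its interior. The first theorem needs no smoothness of $g$.

\begin{theorem}\label{th1}
Let $f$ satisfy assumptions (a) and let $0<\gamma<1/(60\nu)$. Then, over $\mathcal P(f,L)$,
\[
\sup_{x\in I}\big|\widehat c(x)-\{c_A(x)-c_A(0)\}\big|=O_p\big(n^{-1/2+30\nu\gamma}\big).
\]
\end{theorem}

For $s>0$ put $\ell=\lceil s\rceil-1$. Let $\mathcal P_s(f,L)$ be the subclass in which, on $I$, the functions $g,\dots,g^{(\ell)}$ are bounded by $L$ and $g^{(\ell)}$ is H\"older with exponent $s-\ell$ and constant $L$. Let $\widehat m$ be the local polynomial regression of degree $\ell$ of $X_{t+1}^2$ on $X_t$ over the calm days. It uses a bandwidth $h$ and a bounded symmetric density $K$ on $[-1,1]$. Our estimator of the NIC is
\begin{equation}\label{ghat}
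\widehat g(x)=\widehat m(x)-\widehat m(0)-\widehat c(x).
\end{equation}

\begin{theorem}\label{th2}
Let $x\ne0$ be interior to $I$.
\begin{itemize}
\item[i)] Let $f$ satisfy assumptions (a), let $0<\gamma<1/\{60\nu(2s+1)\}$, and let $h=n^{-1/(2s+1)}$. Then, over $\mathcal P_s(f,L)$,
\[
|\widehat g(x)-g(x)|=O_p\big(n^{-s/(2s+1)}\big).
\]
\item[ii)] Let $f$ be a standardized Student density with $\nu>4$, and let $L$ and $M$ be large enough. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde g}\ \sup_{P\in\mathcal P_s(f,L)}P\big(|\widetilde g-g(x)|\ge cn^{-s/(2s+1)},\ \Omega_n\big)\ge\frac13 ,
\]
where the infimum is over all estimators. This remains true if it is known that $H_t\equiv1$.
\end{itemize}
\end{theorem}

For $s=2$ the rate is $n^{-2/5}$, whatever the number of lags in $H_t$.

\begin{remark}
The estimator uses neither $L$ nor $f$, apart from an upper bound on $\nu$. No stationarity is assumed. The numerical exponents have not been optimized, and the statements are asymptotic for each fixed $f$. We make no claim about the behaviour of this tuning at ordinary sample sizes.
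\end{remark}

\section{Nonparametric confidence intervals}\label{Conf}

By Theorem \ref{th1}, the correction does not affect the first-order distribution of (\ref{ghat}). Take $\widehat m$ local linear, write $K_h(u)=h^{-1}K(u/h)$, and use its ordinary variance estimator
\[
\widehat v(x)=\frac{\sum_{t=1}^nA_tK_h(X_t-x)^2\{X_{t+1}^2-\widehat m(x)\}^2}{\{\sum_{t=1}^nA_tK_h(X_t-x)\}^2}.
\]
The only additional requirement on $H_t$ is a law of large numbers, assumption (c). It follows from stationarity and ergodicity, so long memory is allowed.

\begin{theorem}\label{th3}
Consider a fixed model satisfying assumptions (a), (b) and (c). Let $g$ be twice continuously differentiable on $I$, and let $x\ne x'$ be interior to $I$. If $0<\gamma<1/(300\nu)$, $nh\to\infty$ and $nh^5=O(1)$, then
\[
\frac{\widehat g(x)-\widehat g(x')-\{g(x)-g(x')\}-b_n}{\{\widehat v(x)+\widehat v(x')\}^{1/2}}\stackrel{d}{\longrightarrow}N(0,1),
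\]
where $b_n=\frac12h^2\{m_A''(x)-m_A''(x')\}\int u^2K(u)du=O_p(h^2)$. Moreover, $nh\widehat v(x)$ and $nh\widehat v(x')$ converge in probability to positive constants.
\end{theorem}

Take $x'=0$ and $nh^5\to0$, and let $z_{1-\alpha/2}$ be the standard normal quantile. Then $\widehat g(x)\pm z_{1-\alpha/2}\{\widehat v(x)+\widehat v(0)\}^{1/2}$ covers $g(x)$ with asymptotic probability $1-\alpha$.

\section{Nonparametric testing for symmetry}\label{Test}

Absence of leverage means that $g$ is even. The test in \cite{GioPar16} concerns the symmetry of the one-lag regression. The two hypotheses agree if $f$ is symmetric, since the confounding term is then even. For skewed innovations that term need not be even, and the following statistic removes it.

\begin{corollary}\label{cor}
Suppose that the conditions of Theorem \ref{th3} hold with $x'=-x$, and that $nh^5\to0$. Let
\[
T_n(x)=\frac{\widehat g(x)-\widehat g(-x)}{\{\widehat v(x)+\widehat v(-x)\}^{1/2}} .
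\]
If $g(x)=g(-x)$, then $T_n(x)\stackrel{d}{\longrightarrow}N(0,1)$. Otherwise $|T_n(x)|\to\infty$ in probability.
\end{corollary}

This is immediate from Theorem \ref{th3}. Tests at finitely many points can be combined by Bonferroni's inequality, as in \cite{GioPar16}.

\section{Gaussian innovations}\label{Gauss}

The standard normal density $\varphi$ satisfies all of (a) except (\ref{tail}). For it, $(x^2-1)\varphi(x)$ is the derivative of $\sigma^{-1}\varphi(x/\sigma)$ at $\sigma=1$. Multiplication by $x^2$ can therefore be imitated by mixing over scales. This defeats every estimator.

\begin{theorem}\label{th4}
Let $x\neq0$ and $s>0$, and let $L$ and $M$ be large enough. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde g}\ \sup_{P\in\mathcal P_s(\varphi,L)}P\big(|\widetilde g-g(x)|\ge c(\log n)^{-4},\ \Omega_n\big)\ge\frac13 .
\]
This remains true if it is known that $g(x)=\alpha x^2$ for some $\alpha$ and that $\Xi_t\le9$.
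\end{theorem}

\section{Conclusions}\label{final}

We have studied the News Impact Curve when the rest of the volatility equation is left unspecified. The findings are:
\begin{itemize}
\item with smooth innovations that have a power tail, the curve can be estimated at the same rate as in a nonparametric $ARCH(1)$ model;
\item the confounding term can be removed at a nearly parametric rate, so the standard errors of the one-lag smoother remain valid;
\item with Gaussian innovations, not even the first $ARCH$ coefficient can be estimated at a polynomial rate.
\end{itemize}
The results do not cover models in which the latest return interacts with the past, such as $EGARCH$, or curves that are bounded. A version of the estimator tuned for moderate samples remains to be developed.

\appendix
\section{Assumptions and Proofs}

\noindent\textbf{Assumptions (a)}
\begin{enumerate}
\item[(a1)] The density $f$ is positive and $C^\infty$, and $f$ and each of its derivatives are bounded. Also $E\varepsilon_t=0$, $E\varepsilon_t^2=1$ and $E\varepsilon_t^4<\infty$.
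\item[(a2)] Condition (\ref{tail}) holds. By (a1), necessarily $\nu\ge4$.
\end{enumerate}

\noindent\textbf{Assumptions (b)}
\begin{enumerate}
\item[(b1)] $\sigma_t\ge1/L$ for all $t$.
\item[(b2)] $E\,\Xi_t^p\le e^{Lp^2}$ for all $t$ and all $p\ge1$.
\item[(b3)] $g$ is measurable, $|g(x)|\le L(1+x^2)$ for all $x$, and $g(x)\ge x/L$ for $x\ge L$.
\end{enumerate}

\noindent\textbf{Assumption (c)}
\begin{enumerate}
\item[(c)] $P(\Omega_n)\to1$. For $y\in\{x,x'\}$ and $j=0,1,2$, the average $n^{-1}\sum_{t=1}^nA_tH_t^jf_t(y)$ converges in probability to a constant.
\end{enumerate}

In a model started in the infinite past, the natural envelope is $U_t^*=1+\sum_{j\ge1}w_jX_{t-j}^2$, which we suppose finite. Since $U_t^*\le U_1^*U_t$, condition (b2) for $U_t^*$ implies (b2) for $U_t$, with a larger $L$, conditionally on the event $\{U_1^*\le C\}\in\G_0$. The estimator does not use $L$. Letting $C\to\infty$, we see that Theorems \ref{th1}, \ref{th2}(i) and \ref{th3} hold for each such model. Moreover, $0\le U_t^*-U_t\to0$ by dominated convergence. Hence the ergodic theorem gives (c) when $(\sigma_t,H_t,\varepsilon_t)$ is stationary and ergodic and $P(U_1^*\le M)>1/2$.

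In the proofs $n$ is large. Constants $C$ may depend on $f,L,M,\gamma,s,I$ and the kernels, but not on $n$ or on the model in the class. We put $\overline\Xi=\exp\{(\log n)^{2/3}\}=n^{o(1)}$. The lemmas and propositions are proved in section \ref{SUP}.

\pf{Proof of Theorem \ref{th1}}
Work on the event $\mathcal E_n$ of Lemma \ref{turb}. With $\delta_v$ the unit mass at $v$, define
\[
\pi_0=\frac1n\sum_{t=1}^nA_t\delta_{\log\sigma_t},\qquad
\mu_0=\frac1n\sum_{t=1}^nA_t\{H_t-c_B(0)\}\delta_{\log\sigma_t}.
\]
On calm days $L^{-2}\le\sigma_t^2\le M\overline\Xi$, so both measures are supported in $[-d,d]$. Also $1/2\le\|\pi_0\|\le1$, and $\|\mu_0\|\le r^{15}\|\pi_0\|$ by (\ref{turb1}). We have
\[
p_A=\pi_0\circledast f,\qquad a_A-c_B(0)p_A=\mu_0\circledast f .
\]
Therefore (\ref{turb3}) gives
\begin{equation}\label{mix}
\sup_{[0,r^2]}|D+P_0p_A-\mu_0\circledast f|\le Cr^{15}/n .
\end{equation}

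Consider the ideal criterion
\[
\mathcal C_0(P,\pi,\mu)=\int_0^r\Big|\pi\circledast\{(P-P_0)(\pi_0\circledast f)\}-(\mu*\pi_0-\pi*\mu_0)\circledast f\Big|\,dx .
\]
For $\mu$ supported in $[-d,d]$ we have $\int_0^r|\mu\circledast u|\le\|\mu\|\int_0^{r^2}|u|$, because $e^d\le r$. By (\ref{mix}), Lemma \ref{Dhat} and the bounds that define admissibility,
\[
\zeta_n:=\sup_{\rm admissible}|\mathcal C-\mathcal C_0|=O_p\big(r^{14\nu+54}n^{-1/2}\big).
\]
The triple $(P_0,\pi_0/\|\pi_0\|,\mu_0/\|\pi_0\|)$ is admissible by Lemma \ref{turb}, and $\mathcal C_0$ vanishes there. Hence $\mathcal C_0(\widehat P,\widehat\pi,\widehat\mu)\le2\zeta_n+1/n$.

Let $e_n$ be the largest absolute coefficient of $\widehat P-P_0$. If $e_n\ge1/n$, apply Proposition \ref{sep} with $T=\log r$ and
\[
Q=(\widehat P-P_0)/e_n,\qquad \pi=\widehat\pi,\qquad \lambda=(\widehat\mu*\pi_0-\widehat\pi*\mu_0)/e_n .
\]
This is allowed, since $d=o(T)$ and $\|\lambda\|\le2nr^{15}\le e^{(16+1/\gamma)T}$. The proposition is uniform in the polynomial and the measures, so their randomness does not matter. It gives $e_nr^{-\nu}\le2\zeta_n+1/n$, which is also true if $e_n<1/n$. Thus
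\[
e_n=O_p\big(r^{15\nu+54}n^{-1/2}\big).
\]

Finally, $D/p_A=c_A-c_B$. By (\ref{turb3}), Lemma \ref{Dhat} and (\ref{calm}), the error of $\widehat c$ on $I$ has the same order as this bound. Since $\nu\ge4$, we have $15\nu+54\le30\nu$. \qedbox

\pf{Proof of Theorem \ref{th2}}
(i) Let $y$ be interior to $I$, and put $z(u)=(1,u,\dots,u^\ell)^\top$ and $z_t=z((X_t-y)/h)$. Then $\widehat m(y)$ is the first entry of $\widehat S^{-1}\widehat Y$, where
\[
\widehat S=\frac1n\sum_{t=1}^nA_tK_h(X_t-y)z_tz_t^\top,\qquad
\widehat Y=\frac1n\sum_{t=1}^nA_tK_h(X_t-y)z_tX_{t+1}^2 .
\]
Set
\[
S=\int K(u)z(u)z(u)^\top p_A(y+hu)\,du,\qquad Y=\int K(u)z(u)q_A(y+hu)\,du .
\]
We have $f_t\le C$. Also $\sigma_{t+1}^2\le C\Xi_t$ when $A_t=1$ and $X_t\in I$. Hence Lemma \ref{mart} gives
\begin{equation}\label{SY}
\widehat S-S=O_p((nh)^{-1/2}),\qquad \widehat Y-Y=O_p((nh)^{-1/2}).
\end{equation}
By (\ref{calm}), $S^{-1}=O_p(1)$ and $m_A=g+c_A$ has H\"older norm $O_p(1)$ on $I$. Expanding $m_A$ in $q_A=m_Ap_A$ shows that the first entry of $S^{-1}Y$ is $m_A(y)+O_p(h^s)$. Therefore
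\[
\widehat m(y)-m_A(y)=O_p\big(h^s+(nh)^{-1/2}\big).
\]
Use this at $y=x$ and $y=0$, together with Theorem \ref{th1} and $30\nu\gamma<1/2-s/(2s+1)$.

(ii) We use the following two-point argument. Take two models with $\sup_tEX_t^2\le3$, whose laws of the data are within $1/10$ in total variation. For $M\ge20(1+3\sum_jw_j)$, Markov's inequality gives $P(\Omega_n^c)\le2\sup_tEU_t/M\le1/10$ in both. Under one of them, any estimator misses $g(x)$ by at least half the distance between the two values with probability at least $9/20$. It does so on $\Omega_n$ with probability at least $7/20>1/3$.

Take $\sigma_1=1$, $H_t\equiv1$ and
\[
g_0(u)=u^2/10,\qquad g_1(u)=g_0(u)+2ch^s\psi((u-x)/h),
\]
where $\psi$ is $C^\infty$ with compact support, $0\le\psi\le1$ and $\psi(0)=1$. Both models lie in $\mathcal P_s(f,L)$ and have $EX_t^2\le3$. For Student innovations, the log-density of $\log|\varepsilon_t|$ has a bounded second derivative. The Kullback--Leibler divergence between the scales $\sigma$ and $\sigma'$ is thus at most $C\log^2(\sigma/\sigma')$. By the chain rule, the divergence between the two laws of the data is at most
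\[
C\sum_{t=1}^nE(g_1-g_0)^2(X_t)\le Cc^2nh^{2s+1}=Cc^2 .
\]
For small $c$, Pinsker's inequality completes the proof. \qedbox

\pf{Proof of Theorem \ref{th3}}
By Theorem \ref{th1}, the error of $\widehat c$ is $o_p(n^{-2/5})$, hence $o_p((nh)^{-1/2})$. It suffices to treat $\widehat m(y)$ jointly for $y\in\{x,x'\}$.

By (c) and (\ref{calm}), $p_A(y)$ and $m_A(y)$ converge in probability to constants $\bar p(y)>0$ and $\bar m(y)$. Let $\kappa_2=\int u^2K(u)du$. In the notation of the previous proof,
\[
S=p_A(y)\,\mathrm{diag}(1,\kappa_2)+O_p(h),\qquad
S^{-1}Y=\big(m_A(y)+\tfrac12\kappa_2h^2m_A''(y)+o_p(h^2),\ O_p(h)\big)^\top .
\]
Insert these and (\ref{SY}) in the identity
\[
\widehat S^{-1}\widehat Y-S^{-1}Y=\widehat S^{-1}\{\widehat Y-Y-(\widehat S-S)S^{-1}Y\}.
\]
We obtain
\[
\widehat m(y)-m_A(y)-\tfrac12\kappa_2h^2m_A''(y)=\frac1{n\bar p(y)}\sum_{t=1}^{n+1}\{\eta_t'(y)+\eta_t''(y)\}+o_p((nh)^{-1/2}).
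\]
Here $\eta'_{n+1}=\eta_1''=0$ and, for $t\le n$,
\begin{align*}
Z_t(y)&=A_tK_h(X_t-y)\{\sigma_{t+1}^2-\bar m(y)\},\\
\eta_t'(y)&=Z_t(y)-E\{Z_t(y)\mid\G_{t-1}\},\\
\eta_{t+1}''(y)&=A_tK_h(X_t-y)\sigma_{t+1}^2(\varepsilon_{t+1}^2-1).
\end{align*}
Both $\eta'_t$ and $\eta''_t$ are martingale differences for $(\G_t)$.

We compute the conditional variances. By (c), the limits in probability
\begin{align*}
\tau_1(y)&=\lim\frac1n\sum_tA_tf_t(y)\{g(y)+H_t-\bar m(y)\}^2,\\
\tau_2(y)&=(E\varepsilon_1^4-1)\lim\frac1n\sum_tA_tf_t(y)\{g(y)+H_t\}^2
\end{align*}
exist. Since $f>0$ and $g$ is continuous at $y$, (b1) forces $g(y)+H_t\ge L^{-2}$. So $\tau_2(y)>0$. The $f_t$ are uniformly Lipschitz and $|E\{Z_t(y)\mid\G_{t-1}\}|\le C\Xi_t$. Hence, in probability,
\[
\frac hn\sum_tE\{\eta_t'(y)^2\mid\G_{t-1}\}\to\tau_1(y)\!\int\! K^2,\qquad
\frac hn\sum_tE\{\eta_{t+1}''(y)^2\mid\G_{t}\}\to\tau_2(y)\!\int\! K^2 .
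\]
For the second limit we first replace $A_tK_h(X_t-y)^2\sigma_{t+1}^4$ by its expectation given $\G_{t-1}$. This changes the normalized sum by a martingale of variance $O(1/(nh))$.

The cross terms vanish. Indeed, $\varepsilon_t=X_t/\sigma_t$ is bounded on the support of $K_h(X_t-y)$. So, for $y,y'\in\{x,x'\}$,
\[
|E\{\eta_t'(y)\eta_t''(y')\mid\G_{t-1}\}|\le CK_h(X_{t-1}-y')\,\Xi_{t-1}\Xi_t .
\]
The right side has expectation $O(h^{-1/2})$ by the Cauchy--Schwarz inequality. Also, the kernels at $x$ and $x'$ have disjoint supports. Thus $\eta_t''(x)\eta_t''(x')=0$ and $|E\{\eta_t'(x)\eta_t'(x')\mid\G_{t-1}\}|\le C\Xi_t^2$.

For the Lindeberg condition, put $\Gamma_t=\Xi_t(1+\varepsilon_{t+1}^2)$. For every $\epsilon>0$, the Lindeberg sums of $\sqrt{h/n}\,\eta'_t$ and $\sqrt{h/n}\,\eta''_t$ have expectation at most
\[
C\sup_tE\big\{\Gamma_t^2\,\ind(C\Gamma_t>\epsilon\sqrt{nh})\big\}.
\]
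This tends to zero, because (a1) and (b2) make $\Gamma_t^2$ uniformly integrable.

A martingale array whose conditional variance converges to a constant, and which satisfies the Lindeberg condition, is asymptotically normal \cite[Corollary 3.1]{HalHey80}. So the two centered estimators, multiplied by $\sqrt{nh}$, are asymptotically independent and normal, with variances
\[
v(y)=\frac{\tau_1(y)+\tau_2(y)}{\bar p(y)^2}\int K^2 .
\]

It remains to show that $nh\widehat v(y)\to v(y)$. For $j=0,1,2$, each term of $(h/n)\sum_tA_tK_h(X_t-y)^2X_{t+1}^{2j}$ may be replaced by its expectation given $\G_{t-1}$. To see this, truncate $|\varepsilon_{t+1}|$ at a level $b$. The truncated part gives two martingales of variance $O(1/(nh))$. The rest has mean at most $CE\{\varepsilon_1^{2j}\ind(|\varepsilon_1|>b)\}$, which vanishes as $b\to\infty$. Expanding the square in $\widehat v(y)$ and using $\widehat m(y)\to\bar m(y)$ gives the claim. \qedbox

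\pf{Proof of Theorem \ref{th4}}
Let $N=\lceil3\log n\rceil$. Take $\rho$ and $c_0$ from Proposition \ref{mimic}, and put $\Delta=c_0N^{-4}/100$. Define $S_0=V_1=1$ and
\[
S_t=1+\frac{V_t}{10},\qquad V_{t+1}=S_t+\frac{X_t^2}{10},\qquad
\theta_t=\frac{S_{t-1}}{V_t},\qquad \delta_t=\frac{2\Delta V_t}{S_t}\le20\Delta .
\]
The variables $S_t,V_t,\theta_t,\delta_t$ are functions of $X_1,\dots,X_{t-1}$. We construct two models, both started from $\sigma_1^2=\xi_0\sim\rho$.

In \emph{model 0}, the $\xi_t$ are i.i.d.\ with density $\rho$, independent of the innovations, and
\[
\sigma_{t+1}^2=X_t^2/10+S_t\xi_t .
\]
Then $\sigma_t^2=V_t\{1+\theta_t(\xi_{t-1}-1)\}$, and $\xi_{t-1}$ is independent of $X_1,\dots,X_{t-1}$.

In \emph{model 1},
\[
\sigma_{t+1}^2=\Big(\frac1{10}-\Delta\Big)X_t^2+S_t\xi_t'=\frac{X_t^2}{10}+S_t\Big(\xi_t'-\frac{\delta_tX_t^2}{2V_t}\Big).
\]
If $\theta_t\ge1/(5N)$, then $\delta_t\le c_0\theta_tN^{-3}$. In that case we draw $\xi_t'$ from the kernel of Proposition \ref{mimic}, with parameters $(\theta_t,\delta_t)$, at $\tau=V_t/\sigma_t^2$. Otherwise we draw it from $\rho$. The draws use independent uniform variables placed in $\G_0$, so $H_t=S_t\xi_t'$ is $\G_{t-1}$-measurable.

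In both models $1\le\sigma_t^2\le2V_t$, $H_t\le2.2V_t$ and $V_t\le2U_t$, so $\Xi_t\le9$. Also $EV_{t+1}\le1+0.3EV_t$, so $EX_t^2\le3$. Both models belong to $\mathcal P_s(\varphi,L)$ for large $L$. Since $X_t^2\le20S_t\varepsilon_t^2$, we have $\theta_{t+1}\ge1/(1+2\varepsilon_t^2)$. Hence $P\{\theta_t<1/(5N)\}\le2e^{-N}$.

In each model, $(X_1,\dots,X_{t-1},\sigma_t^2)$ is a Markov chain in $t$. Start from its law under model 0, and make one transition according to either model. Apply Proposition \ref{mimic} given $X_1,\dots,X_{t-1}$, with $Z=X_t/\sqrt{V_t}$. The two resulting laws differ by at most $CN2^{-N}$ in total variation. Markov kernels do not increase this distance, so the errors add over $t$. The two laws of the data therefore differ by at most $CnN2^{-N}\to0$.

The two values of $g(x)$ differ by $\Delta x^2$, which is of order $(\log n)^{-4}$. The two-point argument in the proof of Theorem \ref{th2}(ii) gives the result. \qedbox

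\section{Supplementary results}\label{SUP}

\subsection{Preliminary results}

\begin{lemma}\label{mart}
For $W\in\{A,B\}$ and a bounded measurable $\psi$ with compact support,
\[
E\Big|\frac1n\sum_{t=1}^nW_t\psi(X_t)X_{t+1}^2-\int\psi q_W\Big|^2\le\frac C{n^2}\sum_{t=1}^nE\{W_t\psi(X_t)^2\sigma_{t+1}^4\}.
\]
The same holds with $(X_{t+1}^2,q_W,\sigma_{t+1}^4)$ replaced by $(1,p_W,1)$.
\end{lemma}
\noindent\textit{\textbf{Proof:}}
Let $Y_t=W_t\psi(X_t)\sigma_{t+1}^2$. By (\ref{model}), $\int\psi q_W=n^{-1}\sum_tE(Y_t\mid\G_{t-1})$. The difference in the statement is therefore
\[
\frac1n\sum_tY_t(\varepsilon_{t+1}^2-1)+\frac1n\sum_t\{Y_t-E(Y_t\mid\G_{t-1})\}.
\]
Each sum has orthogonal terms. The second claim is proved in the same way. \qedbox

\begin{lemma}\label{turb}
Assume the conditions of Theorem \ref{th1}. For every $j\ge0$,
\begin{equation}\label{calm}
\sup_{\mathbb R}|p_A^{(j)}|\le C_j,\qquad \sup_I\frac1{p_A}=O_p(1),\qquad \sup_I|c_A^{(j)}|=O_p(1).
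\end{equation}
The event
\[
\mathcal E_n=\Omega_n\cap\Big\{\max_{t\le n}\Xi_t\le\overline\Xi\Big\}\cap\Big\{\sum_{t\le n}B_t\ge nr^{-7\nu}\Big\}
\]
satisfies $\sup_PP(\Omega_n\setminus\mathcal E_n)\to0$. On $\mathcal E_n$, the following bounds hold on $[-3r^2,3r^2]$:
\begin{gather}
p_B\ge r^{-7\nu-9},\qquad |c_B|\le r^{15}/4,\label{turb1}\\
|(1/p_B)^{(j)}|\le C_jr^{7\nu+9},\qquad |c_B^{(j)}|\le C_jr^{15-3j},\label{turb2}\\
|c_B-c_B(0)-P_0|\le Cr^{15}/n,\qquad |P_0|\le r^{15}.\label{turb3}
\end{gather}
\end{lemma}
\noindent\textit{\textbf{Proof:}}
By (a1) and (b1), $|f_t^{(j)}|\le C_j$. So $|p_A^{(j)}|\le C_j$ and
\begin{equation}\label{aA}
|a_A^{(j)}|\le C_j\,\frac1n\sum_{t=1}^n\Xi_t=O_p(1).
\end{equation}
By Markov's inequality, with probability at least $1-4e^L/b$ at most $n/4$ days have $\Xi_t>b$. On $\Omega_n$ there are then at least $n/4$ calm days with $L^{-2}\le\sigma_t^2\le bM$. Since $f$ is positive and continuous, (\ref{calm}) follows.

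Taking $p=\sqrt{\log n}$ in (b2) gives
\[
P\Big(\max_{t\le n}\Xi_t>\overline\Xi\Big)\le n^{1+L}\exp\{-(\log n)^{7/6}\}\to0 .
\]
If $A_t=1$ and $\Xi_t\le\overline\Xi$, then $\sigma_t=r^{o(1)}$ uniformly. By (\ref{tail}), $E(B_{t+1}\mid\G_{t-1})=r^{-6\nu+o(1)}$ on such days. Since $B_{t+1}$ is $\G_t$-measurable, $\sum_t\{B_{t+1}-E(B_{t+1}\mid\G_{t-1})\}$ has variance at most $n$. As $\sqrt n=o(nr^{-7\nu})$, the claim about $\mathcal E_n$ follows.

Now work on $\mathcal E_n$ and let $B_t=1$. The weights $w_j$ are nonincreasing, so $U_t\le U_{t-1}+X_{t-1}^2\le M+r^{14}$. Hence
\[
\sigma_t^2+|H_t|\le r^{15}/4,\qquad
\sigma_t^2=g(X_{t-1})+H_{t-1}\ge r^6/L-M\overline\Xi\ge r^6/(2L).
\]
For $|x|\le3r^2$ it follows that $f(x/\sigma_t)\ge f(0)/2$. This gives (\ref{turb1}), and also $|f_t^{(j)}(x)|\le C_jr^{-3j}f_t(x)$. Summing over $t$,
\[
|p_B^{(j)}|\le C_jr^{-3j}p_B,\qquad |a_B^{(j)}|\le C_jr^{15-3j}p_B .
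\]
The quotient rule gives (\ref{turb2}). The Taylor remainder of $c_B$ is at most $Cr^{15-3(k+1)}r^{2(k+1)}$, and $r^k\ge n$. Together with (\ref{turb1}), this proves (\ref{turb3}). \qedbox

\begin{lemma}\label{Dhat}
Under the conditions of Theorem \ref{th1},
\[
\sup_{|x|\le r^2}|\widehat p_A-p_A|=O_p(r^{19}n^{-1/2}),\qquad
\sup_{|x|\le r^2}|\widehat D-D|=O_p(r^{14\nu+52}n^{-1/2}).
\]
\end{lemma}
\noindent\textit{\textbf{Proof:}}
Let $W\in\{A,B\}$. If $W_t=1$ and $|X_t|\le3r^2$, then $\sigma_{t+1}^2\le Cr^{14}\Xi_t$. For $|x|\le2r^2$, apply Lemma \ref{mart} to $\Psi_{1/r^2}(x-\cdot)$ and to its derivative in $x$. Both are bounded by $Cr^4$. On an interval of length at least one, $\sup u^2\le\int(2u^2+u'^2)$. Also $|\Psi_{1/r^2}*p_W-p_W|\le Cr^{-2k}$. Therefore
\[
\sup_{|x|\le2r^2}\big(|\widehat p_W-p_W|+|\widehat q_W-\Psi_{1/r^2}*q_W|\big)=O_p(r^{19}n^{-1/2}).
\]
This is of smaller order than the lower bound on $p_B$ in (\ref{turb1}).

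Work on $\mathcal E_n$, where $|q_W|\le Cr^{15}$ on $[-3r^2,3r^2]$. Put $\omega_A=1$ and $\omega_B=p_A/p_B$. Uniformly on $[-2r^2,2r^2]$,
\[
\widehat q_A-\widehat p_A\widehat q_B/\widehat p_B=\omega_A(\Psi_{1/r^2}*q_A)-\omega_B(\Psi_{1/r^2}*q_B)+O_p\big(r^{19+15+2(7\nu+9)}n^{-1/2}\big).
\]
For $|x|\le r^2$ let $\psi(u)=\Psi_{1/r}(x-u)\omega_W(u)$. By (\ref{turb2}), $|\psi^{(k)}|\le Cr^{k+7\nu+10}$. Hence $|\Psi_{1/r^2}*\psi-\psi|\le Cr^{7\nu+10}/n$, and this difference is supported in an interval of length at most four. Since $\Psi$ is even,
\[
\int\psi\,(\Psi_{1/r^2}*q_W)=\int(\Psi_{1/r^2}*\psi)\,q_W=\int\psi q_W+O(r^{7\nu+25}/n).
\]
As $D=\omega_Aq_A-\omega_Bq_B$, we get $\widehat D=\Psi_{1/r}*D+O_p(r^{14\nu+52}n^{-1/2})$ uniformly on $[-r^2,r^2]$. Finally, $D=a_A-c_Bp_A$ has $|D^{(k)}|\le Cr^{15}$ by (\ref{turb2}) and (\ref{aA}). So $|\Psi_{1/r}*D-D|\le Cr^{15}/n$. \qedbox

\subsection{Separation of polynomials from scale mixtures}

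\begin{proposition}\label{sep}
Let $f$ satisfy assumptions (a). Fix $k\ge1$, $N\ge1$ and a function $d=d(T)=o(T)$. The following holds for all sufficiently large $T$. Let $Q$ be a real polynomial of degree at most $k$, with $Q(0)=0$ and largest absolute coefficient one. Let $\pi$ and $\pi_0$ be positive measures with masses in $[1/2,1]$, and let $\lambda$ be a signed measure with $\|\lambda\|\le e^{NT}$, all supported in $[-d,d]$. Then
\[
\int_0^{e^T}\big|\pi\circledast\{Q\,(\pi_0\circledast f)\}-\lambda\circledast f\big|\,dx\ge e^{-\nu T}.
\]
\end{proposition}
\noindent\textit{\textbf{Proof:}}
Substitute $x=e^y$. Put $\phi(y)=e^yf(e^y)$ and
\[
u=\lambda*\phi,\qquad v=\pi*\{Q(e^{\,\cdot})\,(\pi_0*\phi)\}.
\]
If the claim fails, then along some sequence $T\to\infty$ there are $Q,\pi,\pi_0,\lambda$ with
\begin{equation}\label{contra}
\int_{-\infty}^T|u-v|<e^{-\nu T}.
\end{equation}
All limits below are taken along this sequence.

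The transform $\Phi(z)=\int e^{zy}\phi(y)dy$ is analytic for $-1<\mathrm{Re}\,z<\nu$, and $\Phi(0)>0$. Fix $\varrho\in(0,1/4]$ such that $\Phi$ has no zero in $|z|\le\varrho$. Let
\[
\Lambda(z)=\int e^{zy}\lambda(dy),\qquad m=\max\Big\{1,\sup_{|z|\le\varrho}|\Lambda(z)|\Big\}.
\]
Put $R'=T/(1+d)$ and $R=\log R'$, so that $R\to\infty$. Let $G$ be the centered normal density with variance $T/R$. Call a quantity \emph{negligible} if it is $O(e^{-CT})$ for every $C$. For fixed $\kappa>0$, the mass of $G$ outside $[-\kappa T,\kappa T]$ is negligible. It remains so after multiplication by $\int|u|\le e^{NT}$.

\emph{Step 1: the size of $\Lambda$ on a large disc.} The function $\Lambda$ is entire and $|\Lambda(z)|\le e^{NT+d|\mathrm{Re}\,z|}$. In particular $|\Lambda|\le e^{(N+1)T}$ on $|z|=R'$. Apply Hadamard's three circles theorem to the radii $\varrho<R<R'$. With $\vartheta=\log(R/\varrho)/\log(R'/\varrho)\to0$, it gives
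\[
\sup_{|z|\le R}|\Lambda(z)|\le m^{1-\vartheta}e^{\vartheta(N+1)T}\le me^{o(T)}.
\]

\emph{Step 2: an envelope for $G*u$.} The transform of $G*u$ is $\Lambda(z)\Phi(z)e^{Tz^2/(2R)}$. For fixed $a\in(-1,\nu)$, Fourier inversion on the line $\mathrm{Re}\,z=a$ gives
\[
|G*u(y)|\le e^{-ay}\,\Phi(a)\,e^{Ta^2/(2R)}\int|\Lambda(a+i\xi)|\,e^{-T\xi^2/(2R)}d\xi .
\]
Step 1 applies for $|\xi|\le R/2$. The rest of the integral is at most $Ce^{NT+d|a|-TR/8}$, which tends to zero. Hence, uniformly in $y$,
\begin{equation}\label{env}
|G*u(y)|\le m\,e^{-ay+o(T)}.
\end{equation}

\emph{Step 3: $m=e^{o(T)}$.} Fix $\kappa\in(0,1/2)$. We have $\int_{-\infty}^{2\kappa T}|v|\le ke^{k(2\kappa T+d)}$. By (\ref{contra}) and the concentration of $G$,
\[
\int_{|y|\le\kappa T}|G*u|\le e^{2k\kappa T+o(T)}.
\]
For $|y|>\kappa T$ use (\ref{env}) with $a=\pm1/2$. Since $|\Phi|$ is bounded below on $|z|\le\varrho$, we get on this disc
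\[
|\Lambda(z)|\le e^{o(T)}\int e^{|y|/4}|G*u(y)|\,dy\le e^{(2k+1)\kappa T+o(T)}+m\,e^{-\kappa T/4+o(T)}.
\]
The last term is eventually at most $m/2$, so $m\le e^{(2k+1)\kappa T+o(T)}$. As $\kappa$ is arbitrary, $m=e^{o(T)}$.

\emph{Step 4: $v$ is too large in the tail.} Write $Q(x)=\sum_{j=1}^kb_jx^j$. Consider the lines $y\mapsto\log|b_j|+jy$ with $b_j\ne0$. Their maximum has at most $k-1$ corners and is at least $y$ for $y\ge0$. With $l=T/(12k)$, there is thus an interval $[y_0-3l,y_0+3l]\subset[T/2,T]$ on which a single line is maximal. The slopes differ by at least one, so on $[y_0-2l,y_0+2l]$ this line exceeds the others by at least $l$. After changing the signs of $Q$ and $\lambda$ if necessary, we have $Q(e^y)\ge e^y/2$ on that interval.

It follows that $v\ge0$ on $J=[y_0-l,y_0+l]$. On $J_0=[y_0,y_0+l/2]$, condition (\ref{tail}) gives
\[
\int_{J_0}v\ge\frac{e^{y_0}}8\int_{y_0+2d}^{y_0+l/2-2d}\phi(y)\,dy=e^{(1-\nu)y_0+o(T)}.
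\]
The function $\chi=G*\ind_{J_0}$ takes values in $[0,1]$. It is at least $1/3$ on $J_0$ and is negligible outside $J$. Also $e^{(1-\nu)y_0}\ge e^{T/2}e^{-\nu T}$. By (\ref{contra}),
\[
\int_{J_0}G*u=\int\chi u\ge\frac13\int_{J_0}v-2e^{-\nu T}\ge e^{(1-\nu)y_0+o(T)}.
\]
On the other hand, Step 3 and (\ref{env}) with $a=\nu-1/2$ bound the left side by $e^{(1/2-\nu)y_0+o(T)}$. Since $y_0\ge T/2$, this is a contradiction. \qedbox

\subsection{Imitating feedback under Gaussian innovations}

For an integer $N\ge2$, let $\rho$ be the probability density $c_N\{4(\xi-1)(2-\xi)\}^N$ on $[1,2]$. Since $4(\xi-1)(2-\xi)\ge1-|2\xi-3|$ there, we have $c_N\le N+1$.

\begin{proposition}\label{mimic}
There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. Let $\theta\in(0,1]$ and $0\le\delta\le c_0\theta N^{-3}$. Let $\xi\sim\rho$ and $\varepsilon\sim N(0,1)$ be independent, and put
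\[
\tau=\frac1{1+\theta(\xi-1)},\qquad Z=\frac{\varepsilon}{\sqrt\tau}.
\]
There is a Markov kernel, measurable in $(\theta,\delta)$, that draws $\xi'\in[1,2]$ from $\tau$ independently of $\varepsilon$, such that the law of $(Z,\xi'-\delta Z^2/2)$ is within $CN2^{-N}$ in total variation of $\mathrm{Law}(Z)\otimes\rho$.
\end{proposition}
\noindent\textit{\textbf{Proof:}}
Put $\xi(\tau)=1+(1/\tau-1)/\theta$ and $\omega(\tau)=\theta^{-1}\tau^{-3/2}\rho(\xi(\tau))$. The support of $\omega$ lies in $[1/2,1]$, and $(\tau,Z)$ has density $(2\pi)^{-1/2}\omega(\tau)e^{-\tau z^2/2}$. Let $\overline\rho=\rho+c_N2^{-N}\ind_{[1,2]}$, and define $\overline\omega$ from $\overline\rho$ in the same way.

On the complex disc of radius $1/(8N)$ about $\xi\in[1,2]$, the quadratic in $\rho$ changes by at most $1/N$. So the polynomial that defines $\rho$ is bounded there by $e^2\overline\rho(\xi)$. The map $\xi(\cdot)$ sends the disc of radius $\theta/(64N)$ about a point $\tau$ of the support into the corresponding disc about $\xi(\tau)$. Cauchy's estimates give, inside the supports,
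\[
|\rho^{(j)}|\le e^2j!\,(8N)^j\,\overline\rho,\qquad |\omega^{(j)}|\le3e^2j!\,(64N/\theta)^j\,\overline\omega .
\]

Define
\[
F(\tau,\xi')=\sum_{j=0}^{N-1}\frac{(-\delta)^j}{j!}\,\omega^{(j)}(\tau)\,\rho^{(j)}(\xi').
\]
The derivatives of order less than $N$ vanish at the ends of the supports. Hence $\int F\,d\xi'=\omega(\tau)$, and integration by parts gives
\begin{equation}\label{parts}
\int F(\tau,\xi')e^{-\tau u}d\tau=\sum_{j=0}^{N-1}\frac{(-\delta u)^j}{j!}\rho^{(j)}(\xi')\int\omega(\tau)e^{-\tau u}d\tau .
\end{equation}
Since $j!\le N^j$, the terms of $F$ with $j\ge1$ have total modulus at most $3e^4\overline\omega\,\overline\rho\sum_{j\ge1}(512c_0)^j$. For small $c_0$ this is at most $\overline\omega\,\overline\rho$. The negative part of $F$ then satisfies
\[
\iint F^-\le\iint(\overline\omega\,\overline\rho-\omega\rho)\le CN2^{-N}.
\]

Where $\omega(\tau)>0$, draw $\xi'$ with density $\kappa(\xi'\mid\tau)$ proportional to $F^+(\tau,\xi')$. Elsewhere draw it from $\rho$. Since $\int F^+d\xi'=\omega+\int F^-d\xi'$, we have $\iint|\omega\kappa-F|\le2\iint F^-$. Moreover, $(2\pi)^{-1/2}\int e^{-\tau z^2/2}dz\le\sqrt2$ on the support. Let $p_Z$ be the density of $Z$. By (\ref{parts}), the density of $(Z,\xi')$ is within $CN2^{-N}$ in $L^1$ of
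\[
p_Z(z)\sum_{j=0}^{N-1}\frac{(-\delta z^2/2)^j}{j!}\rho^{(j)}(\xi').
\]
The function $\rho^{(N-1)}$ is absolutely continuous on $\mathbb R$, and $Z^2/2\le\varepsilon^2$. By Taylor's formula, the $L^1$ distance from the last display to $p_Z(z)\rho(\xi'-\delta z^2/2)$ is at most
\[
\frac{\delta^NE\varepsilon^{2N}}{N!}\int|\rho^{(N)}|\le C(16N^2\delta)^N\le C2^{-N}.
\]
Under the density $p_Z(z)\rho(\xi'-\delta z^2/2)$, the variable $\xi'-\delta Z^2/2$ has density $\rho$ and is independent of $Z$. \qedbox

\begin{thebibliography}{99}

\bibitem{BodTha26} Bodik, J. and Thams, N. (2026). Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002.

\bibitem{Bol88} Bollerslev, T. (1988). On the correlation structure for the generalized autoregressive conditional heteroskedastic process. \emph{J. Time Series Anal.} 9, 121--131.

\bibitem{BulMcN02} B\"uhlmann, P. and McNeil, A. J. (2002). An algorithm for nonparametric GARCH modelling. \emph{Comput. Statist. Data Anal.} 40, 665--683.

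\bibitem{Cha86} Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} 32, 189--218.

\bibitem{DenAlt26} Deng, R., Shen, G. and Chan, N. H. (2026). Nonparametric GARCH: an iterated neural estimator. arXiv:2611.04157.

\bibitem{EngNg93} Engle, R. F. and Ng, V. K. (1993). Measuring and testing the impact of news on volatility. \emph{J. Finance} 48, 1749--1778.

\bibitem{FanAlt98} Fan, J., H\"ardle, W. and Mammen, E. (1998). Direct estimation of low-dimensional components in additive models. \emph{Ann. Statist.} 26, 943--971.

\bibitem{FanYao98} Fan, J. and Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression. \emph{Biometrika} 85, 645--660.

\bibitem{GioPar16} Giordano, F. and Parrella, M. L. (2016). Efficient nonparametric estimation and inference for the volatility function. arXiv:1607.08033.

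\bibitem{HalHey80} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem{HarTsy97} H\"ardle, W. and Tsybakov, A. (1997). Local polynomial estimators of the volatility function in nonparametric autoregression. \emph{J. Econometrics} 81, 223--242.

\bibitem{Hec81} Heckman, J. J. (1981). Heterogeneity and state dependence. In \emph{Studies in Labor Markets} (S. Rosen, ed.). University of Chicago Press.

\bibitem{JinAlt25} Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

\bibitem{KhaTam10} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

\bibitem{LinMam05} Linton, O. and Mammen, E. (2005). Estimating semiparametric ARCH($\infty$) models by kernel smoothing methods. \emph{Econometrica} 73, 771--836.

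\bibitem{MacAlt18} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. 35th International Conference on Machine Learning}.

\bibitem{MeiKre16} Meister, A. and Kreiss, J.-P. (2016). Statistical inference for nonparametric GARCH models. \emph{Stochastic Process. Appl.} 126, 3009--3040.

\bibitem{TakAlt13} Takahashi, M., Omori, Y. and Watanabe, T. (2013). News impact curve for stochastic volatility models. \emph{Economics Letters} 120, 130--134.

\bibitem{WanAlt12} Wang, L., Feng, C., Song, Q. and Yang, L. (2012). Efficient semiparametric GARCH modeling of financial volatility. \emph{Statistica Sinica} 22, 249--270.

\bibitem{XuAlt95} Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43, 2982--2993.

\end{thebibliography}

\end{document}
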